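# Sparsity adaptive changepoint estimation under unknown stationary noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The ESAC procedure of Moen, Glad and Tveten estimates the number and locations of mean changes in a $p$-dimensional sequence of length $n$. Its guarantee requires white Gaussian noise of known variance. We remove this requirement: the noise may be any Gaussian process with stationary increments, and our procedure takes only the data and an error probability as input. With probability at least $1-1/n$, it recovers all changepoints if each has spacing at least a constant times $\log n$ and signal-to-noise ratio at least a constant times $k\log(1+\sqrt p\,\log n/k)+\log^2 n$, where $k$ is its unknown sparsity. We prove that this signal-to-noise rate is optimal for every $k$ and $p$. The dimension is unrestricted, and the bound on the location error is of no larger order than that of ESAC. The method rests on a finite-sample test built from many short filters that share one magnitude response.

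## 1 Introduction

Series that are recorded together tend to be correlated, both with each other and over time. The hydro power measurements studied by Moen et al. (2023) are one example. Such dependence matters in changepoint analysis, because slowly wandering noise can resemble a shift in the mean.

For independent $\mathrm N_p(0,\sigma^2I)$ noise with $\sigma$ known, the theory is well developed. Write
$$
r(k,x)=k\log\Big(1+\frac{\sqrt{px}}{k}\Big)+x. \tag{1}
$$
Let the $j$th change have Euclidean norm $\varphi_j$, affect $k_j$ coordinates, and lie at distance $\Delta_j$ from its nearest neighbour. The main theorem of Moen et al. (2023, Theorem 3.3) assumes, up to constants, that $\varphi_j^2\Delta_j/\sigma^2\ge r(k_j,\log n)$ for all $j$. It concludes that, with probability at least $1-1/n$, ESAC finds the right number of changepoints and locates each within order $\sigma^2r(k_j,\log n)/\varphi_j^2$. Its test statistic builds on Liu et al. (2021). For error probability $\delta$, Pilliat et al. (2023) obtain the optimal condition, in which $\log\{n/(\Delta_j\delta)\}$ replaces $\log n$. Sharper location bounds under white noise are given by Verzelen et al. (2023) for $p=1$, and by Reale et al. (2026) for one sparse change.

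Work on dependent high-dimensional noise is mostly asymptotic and assumes weak dependence. Jirak (2015) studies maximum statistics, and Wang et al. (2022) use self-normalization for dense changes. Wang et al. (2026) combine quadratic and maximum statistics under rapidly decaying dependence, with estimated long-run variances. Li et al. (2026) calibrate a multiscale scan for dense changes by Gaussian approximation. These results do not give a counterpart of the ESAC theorem that holds at every sample size and is optimal at every sparsity.

We prove such a counterpart with no mixing condition and no knowledge of the noise. The signal-to-noise (SNR) condition becomes
$$
\varphi_j^2\Delta_j/\sigma_j^2\ \gtrsim\ r\big(k_j,\ \log^2\{n/(\Delta_j\delta)\}\big),
$$
where $\sigma_j$ is the unknown noise level at scale $\Delta_j$. No relation between $p$ and $(n,\delta)$ is needed. A lower bound shows that the squared logarithm is necessary. It is the cost of not knowing the noise level: if an upper bound on that level is supplied, the original ESAC condition suffices under the same dependence.

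The proofs have two main ingredients. The first is a family of $M$ filters whose outputs can be played against each other in a tournament. This gives a test of level $1/M$ for every noise law in the model and every way of comparing outputs. The second is a sub-Gaussian bound for gradients of convex functions. It controls each comparison even when the noise is not reversible in time.

Closest in aim are Pötscher and Preinerstorfer (2018), who study finite-sample size control in linear regression with stationary Gaussian errors. Closest in technique are Reale et al. (2026). From them we take the use of convexity along the signal direction, and the passage to the sum and difference of two contrasts. Under white noise the sum and difference are independent, and Lemma B.2 replaces that independence. Reflecting zeros to preserve a magnitude response is classical (Hofstetter, 1964). Our test is related to phase randomization (Theiler et al., 1992), and its counting argument to the Monte Carlo tests of Besag and Clifford (1989).

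Section 2 sets out the model. Sections 3.1–3.3 construct the test, the location estimator and the full procedure, and Section 3.4 states the main results. Appendix A contains their proofs and Appendix B the lemmas. The paper is theoretical and reports no simulations.

We write $[n]=\{1,\dots,n\}$, and $(s,e)$ for the integers strictly between $s$ and $e$. The Euclidean norm is $\|\cdot\|$, the number of non-zero entries is $\|\cdot\|_0$, and $\preceq$ is the semidefinite order. For a finitely supported sequence $h$, put $\hat h(\omega)=\sum_zh(z)e^{\mathrm i\omega z}$ and $\nabla h(z)=h(z+1)-h(z)$. The letters $c,C$ denote positive universal constants. The function $r$ increases in both arguments, and $r(k,ax)\le a\,r(k,x)$ for $a\ge1$.

## 2 Problem description

The data are
$$
X_v=\mu_v+W_v\in\mathbb R^p,\qquad v\in[n],\quad n\ge2 .
$$
We assume only that the increments $W_{v+1}-W_v$ come from a centred stationary Gaussian sequence that is not identically zero. This covers all stationary Gaussian noise, including long memory, as well as Gaussian random walks. The covariance across coordinates is arbitrary.

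The changepoints $\eta_1<\dots<\eta_J$ are the indices $v$ with $\mu_{v+1}\ne\mu_v$. With $\eta_0=0$ and $\eta_{J+1}=n$, put
$$
\theta_j=\mu_{\eta_j+1}-\mu_{\eta_j},\quad \varphi_j=\|\theta_j\|,\quad k_j=\|\theta_j\|_0,\quad \Delta_j=\min(\eta_j-\eta_{j-1},\,\eta_{j+1}-\eta_j).
$$
The noise level at scale $m\in\{2,\dots,n\}$ is defined by
$$
\sigma^2(m)=\sup\Big\{\operatorname{Var}\Big(\sum_{v=1}^m c_v\langle u,W_v\rangle\Big):\ \|u\|=\|c\|=1,\ \sum_vc_v=0\Big\}.
$$
It is finite and non-decreasing in $m$. It equals $\sigma^2$ in the ESAC model, and is at most $2\pi\sup_\omega\|f(\omega)\|_{\rm op}$ if $W$ has spectral density matrix $f$. Fix $\delta\in(0,1/2]$ and let
$$
\sigma_j=\sigma(2\Delta_j),\qquad E_j=\varphi_j^2\Delta_j/\sigma_j^2,\qquad L_j=\log\{n/(\Delta_j\delta)\}.
$$

For a filter $h$ supported in $(-\ell,\ell)$ and a centre $\ell\le v\le n-\ell$, define
$$
h[v]=\sum_z h(z)(X_{v+z+1}-X_{v+z}).
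$$
Summation by parts gives
$$
\mathbb E\,h[v]=\sum_jh(\eta_j-v)\theta_j,\qquad \operatorname{Cov}(h[v])\preceq\sigma^2(2\ell)\|\nabla h\|^2I. \tag{2}
$$

## 3 Method and results

### 3.1 Single changepoint detection with family-wise error rate control

We first need to compare two vectors without knowing their scale or sparsity. For integers $0\le i\le\log p$, let $t_i=\lceil pe^{-i}\rceil$. Let $f_i(y)$ be the Euclidean norm of the $t_i$ entries of $y$ that are largest in absolute value. This is a $1$-Lipschitz norm.

Let $u_i(y)$ be its subgradient of least norm. In the absence of ties, $u_i(y)$ keeps those $t_i$ entries and rescales them to unit length. For $x\ge1$, set
$$
\lambda_i^2=x+2\log(1+i),\qquad S_x(y,y')=\max_{0\le i\le\log p}\frac{\langle u_i(y+y'),\,y-y'\rangle}{\lambda_i}.
$$
We write $y\succ_xy'$ if $S_x(y,y')>S_x(y',y)$. The relations $y\succ_xy'$ and $y'\succ_xy$ cannot both hold. Since $u_i$ is odd, $y\succ_xy'$ is equivalent to $-y\succ_x-y'$.

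Next we construct the filters. For each power of two $\ell\le n/2$, put
$$
x_\ell=\log\frac n{\ell\delta},\qquad M=\lceil4x_\ell^4e^{x_\ell}\rceil,\qquad N=\lceil8\log M\rceil .
$$
Call $\ell$ *admissible* if $2N<\ell$. Choose sets $A_1,\dots,A_M\subseteq[N]$ with $|A_a\triangle A_b|>N/4$ for $a\ne b$. A greedy choice succeeds, because by Hoeffding's inequality a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all subsets. With $\varrho=e^{-1/\ell}$ and $\zeta=e^{2\pi\mathrm i/\ell}$, define
$$
P(z)=\sum_{v=0}^{\ell-1}(\varrho z)^v=\prod_{j=1}^{\ell-1}(1-\varrho\zeta^{-j}z),\qquad
P_a(z)=P(z)\prod_{j\in A_a\cup(-A_a)}\frac{z-\varrho\zeta^j}{1-\varrho\zeta^{-j}z}.
$$
Each $P_a$ is a real polynomial of degree $\ell-1$, and $|P_a|=|P|$ on the unit circle. Let $g_a$ be its coefficient sequence, scaled to unit norm. Then $|\hat g_a|$ does not depend on $a$. Define
$$
h_{ab}(z)=\sum_vg_a(v)g_b(v+z),\qquad\text{so that}\qquad \hat h_{ab}=\overline{\hat g_a}\,\hat g_b .
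$$
Let $\varepsilon_{ab}=1$ if $\langle g_a,g_b\rangle\ge0$, and $\varepsilon_{ab}=-1$ otherwise.

The candidate intervals are the $(v-\ell,v+\ell)$ with $\ell$ admissible and $v\in[\ell,n-\ell]$ a multiple of $\lceil\ell/x_\ell^2\rceil$. We *flag* a candidate if
$$
h_{aa}[v]\ \succ_N\ \varepsilon_{ab}\,h_{ab}[v]\qquad\text{for all }a\ne b. \tag{3}
$$
All these outputs have the same noise distribution. A change at $v$, however, enters $h_{aa}[v]$ with weight $1$ and enters $h_{ab}[v]$ with a weight of smaller absolute value.

**Proposition 3.1.** *A candidate interval containing no changepoint is flagged with probability at most $1/M$. The probability that any such interval is flagged is at most $\delta/2$.*

**Proposition 3.2.** *For every sufficiently large universal $C_0$, the following holds with probability at least $1-\delta/4$. Each changepoint satisfying*
$$
\Delta_j\ge C_0L_j\qquad\text{and}\qquad E_j\ge C_0\,r(k_j,L_j^2) \tag{4}
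$$
*lies in a flagged interval with $\ell\le\Delta_j/20$.*

### 3.2 Single changepoint estimation

Suppose that an interval $I$ is known to contain one changepoint. For a bandwidth $w$, let
$$
T_{v,w}=\frac1w\sum_{s=v+1}^{v+w}X_s-\frac1w\sum_{s=v-w+1}^{v}X_s,\qquad x_*=\log(16n^2/\delta).
$$
We turn pairwise comparisons into an estimator as in Birgé (2006). Let $\hat\eta(I,w)$ be the smallest minimizer over $v\in I$ of
$$
R(v)=\max\{|v'-v|:\ v'\in I,\ T_{v,w}\not\succ_{x_*}T_{v',w}\}.
$$

**Proposition 3.3.** *There is a universal $C_1\ge1$ such that, with probability at least $1-\delta/4$,*
$$
|\hat\eta(I,w)-\eta_j|\le\rho_j:=C_1\frac{\sigma_j^2\log(n/\delta)}{\varphi_j^2}\Big\{1+\frac p{E_j}\exp\Big(-\frac{E_j}{C_1k_j}\Big)\Big\}. \tag{5}
$$
*The bound holds simultaneously for all $j$, all integers $w\in[0.4\Delta_j,0.6\Delta_j]$, and all intervals $I\ni\eta_j$ whose points lie within $\Delta_j/10$ of $\eta_j$.*

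### 3.3 Detection and estimation of multiple changepoints

Like ESAC and the method of Pilliat et al. (2023), the full procedure gives priority to narrow intervals (Baranowski et al., 2019).

**Algorithm 1.** Input: $X$ and $\delta$.

1. Flag candidate intervals according to (3).
2. Report a shortest flagged interval, and remove all flagged intervals that meet it. Repeat until none remain.
3. Let $I_1,\dots,I_{\hat J}$ be the reported intervals, with centres $v_1<\dots<v_{\hat J}$. Put $v_0=0$ and $v_{\hat J+1}=n$.
4. Set $w_j=\lfloor\min(v_j-v_{j-1},v_{j+1}-v_j)/2\rfloor$ and $\hat\eta_j=\hat\eta(I_j,w_j)$. If this is undefined, set $\hat\eta_j=v_j$.

### 3.4 Theoretical results for the multiple changepoint case

**Theorem 3.4.** *There are universal constants $C_0\ge2C_1$ with the following property. For all $n$, $p$ and $\delta$, and every mean and noise as in Section 2, Algorithm 1 satisfies (a)–(c) with probability at least $1-\delta$.*

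*(a) Every reported interval contains a changepoint.*

*(b) Every changepoint satisfying (4) lies in a reported interval $(v-\ell,v+\ell)$ with $\ell\le\max(1,\Delta_j/20)$.*

*(c) If all changepoints satisfy (4), then $\hat J=J$ and $|\hat\eta_j-\eta_j|\le\rho_j$ for all $j$, with $\rho_j$ as in (5).*

To compare with ESAC, take $\delta=1/n$, so that $\log n\le L_j\le2\log n$. If $E\ge2C_1r(k,x)$ and $y=\sqrt{px}/k$, then
$$
\frac pEe^{-E/(C_1k)}\le\frac p{k(1+y)^2\log(1+y)}\le\frac p{ky(1+y)}\le\min\Big(\sqrt{\frac px},\frac kx\Big). \tag{6}
$$
Under (4), the location error is therefore at most
$$
C\frac{\sigma_j^2}{\varphi_j^2}\Big\{\log n+\min\Big(\sqrt p,\frac{k_j}{\log n}\Big)\Big\}.
$$
The factor in braces is never of larger order than ESAC's $r(k_j,\log n)$. Once $E_j\ge C_1k_j\log(ep/k_j)$, the bound (5) has the univariate order $\sigma_j^2\log n/\varphi_j^2$.

For $\log^2n\le k_j\le\sqrt p$, the SNR condition in (4) agrees with that of ESAC up to constants. For dense changes it asks for $\sqrt p\log n+\log^2n$ in place of $\sqrt{p\log n}+\log n$. No procedure can avoid this increase, even when the noise happens to be white.

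**Theorem 3.5.** *There are universal $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $k\in[p]$, and let $\Delta$ be an integer with $\log(1/\delta)\le\Delta\le n/2$. Take any procedure that satisfies (a) with probability at least $1-\delta$ for every mean and every centred stationary Gaussian noise. Then there is a mean with*
$$
\eta_1=\Delta_1=\Delta,\qquad k_1\le k,\qquad \varphi_1^2\Delta\ge c\,r\big(k,\log^2(1/\delta)\big)
$$
*for which, under independent $\mathrm N_p(0,I)$ noise, the procedure reports no interval inside $(0,2\Delta)$ with probability at least $1/2$.*

*If $n=2\Delta$, this mean has $J=1$. In that case, any estimator with $\mathbb P(\hat J=0)\ge1-\delta$ under zero mean and every such noise has $\mathbb P(\hat J=0)\ge1/2$ for some mean of this kind.*

The SNR rates of the two theorems match whenever $\delta\le\min(\delta_0,\Delta/n)$, for all $k$ and $p$. This includes $\delta=1/n$ for large $n$, and small fixed $\delta$ when $\Delta$ is proportional to $n$. For $n>2\Delta$ the hard instance has further changepoints that need not satisfy (4), so there the lower bound concerns part (b).

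Now suppose that a number $\sigma\ge\sigma(n)$ is known. Use all powers of two $\ell\le n/2$ and all centres $\ell\le v\le n-\ell$. With $\lambda_i$ computed from $x_*$, flag $(v-\ell,v+\ell)$ if
$$
f_i(T_{v,\ell})-\min_{\ell\le v'\le n-\ell}f_i(T_{v',\ell})>3\sigma\lambda_i\sqrt{2/\ell}\qquad\text{for some }i. \tag{7}
$$

**Proposition 3.6.** *Suppose that $J\le n-2$ and that Algorithm 1 uses (7) in place of (3). Then Theorem 3.4 holds with (4) replaced by $\varphi_j^2\Delta_j/\sigma^2\ge C_0\,r\{k_j,\log(n/\delta)\}$.*

By (6), this gives the ESAC guarantee under dependent noise, except when the mean changes at every time point.

The generality of Theorem 3.4 has a computational cost. The filters do not depend on the data and can be built in time polynomial in $n/\delta$. Direct evaluation of Algorithm 1 then takes $O(pn^3\delta^{-2})$ operations up to logarithmic factors, whereas ESAC is nearly linear in $np$. We do not know whether nearly linear time is attainable here. We have also not determined the optimal condition for spacings below $C_0L_j$, and our constants are far from optimized.

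## Appendices

### A Proofs of main results

**Proof of Proposition 3.1.** Suppose that $(v-\ell,v+\ell)$ contains no changepoint, and let $F$ be the matrix spectral measure of the noise increments. For fixed $a$, the vectors $h_{a1}[v],\dots,h_{aM}[v]$ are centred and jointly Gaussian, with
$$
\operatorname{Cov}(h_{ab}[v],h_{ab'}[v])=\int|\hat g_a|^2\,\hat g_b\,\overline{\hat g_{b'}}\,dF .
$$
This does not depend on $a$. Let $(Z_1,\dots,Z_M)$ have the common joint law. For every $a$, the probability of (3) is at most that of
$$
\mathcal A_a=\{Z_a\succ_N\varepsilon_{ab}Z_b\text{ for all }b\ne a\}.
$$
These events are disjoint. Indeed, $\mathcal A_b$ implies $Z_b\succ_N\varepsilon_{ab}Z_a$, or equivalently $\varepsilon_{ab}Z_b\succ_NZ_a$, which excludes $\mathcal A_a$. Hence one of them has probability at most $1/M$.

At scale $\ell$ there are at most $nx_\ell^2/\ell=\delta x_\ell^2e^{x_\ell}$ candidates. A union bound gives a total probability of at most
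$$
\frac\delta4\sum_\ell x_\ell^{-2}\le\frac\delta4\sum_{i\ge2}(i\log2)^{-2}\le\frac\delta2 .\qquad\square
$$

**Proof of Proposition 3.2.** Fix $j$ satisfying (4). Let $K\ge20$ be a universal constant, chosen below and before $C_0$. Take the power of two $\ell\in(\Delta_j/(2K),\Delta_j/K]$. Then
$$
\log K\le x_\ell\le L_j+\log(2K),\qquad N\le Cx_\ell ,
$$
so $\ell$ is admissible when $C_0$ is large. There is a candidate centre $v$ such that $z=\eta_j-v$ satisfies $0\le z\le\ell/x_\ell^2$. Its interval contains $\eta_j$ and no other changepoint.

Fix $a\ne b$. Put $\gamma=1-|\langle g_a,g_b\rangle|$ and $h^\pm=h_{aa}\pm\varepsilon_{ab}h_{ab}$. Then $h^-(0)=\gamma$ and $h^+(0)=2-\gamma$. Lemma B.1 and Parseval's identity give
$$
\gamma\ge\frac1{600N},\qquad \|\nabla h^\pm\|^2\le\frac{81}\ell\|g_a\pm\varepsilon_{ab}g_b\|^2=\frac{162}\ell h^\pm(0). \tag{8}
$$
By the Cauchy–Schwarz inequality,
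$$
|h^\pm(z)-h^\pm(0)|\le\sqrt z\,\|\nabla h^\pm\|\le\{162\,h^\pm(0)\}^{1/2}/x_\ell .
$$
Since $h^\pm(0)\ge c/x_\ell$ and $x_\ell\ge\log K$, we can fix $K$ so that the right side is at most $h^\pm(0)/2$. It follows that $h^+(z)\ge1/2$ and that $\kappa:=h^-(z)/h^+(z)$ lies in $[\gamma/6,3\gamma]$.

Let $y=h_{aa}[v]$ and $y'=\varepsilon_{ab}h_{ab}[v]$. They have the same covariance, because $|\hat h_{aa}|=|\hat h_{ab}|$. By (2) and (8), they satisfy the mean and covariance conditions of Lemma B.4 with
$$
m=h^+(z)\theta_j,\qquad s^2=972\,\sigma_j^2/\ell .
$$
As $\kappa\ge1/(3600N)$, we may take $x=N$ and $\Lambda=CN^2$ in that lemma. With $K$ fixed, we have $\|m\|^2/s^2\ge cE_j$ and $r(k_j,\Lambda)\le Cr(k_j,L_j^2)$. The signal condition of the lemma thus follows from (4) for large $C_0$.

Hence (3) fails with probability at most $4M^2e^{-N}\le1/M\le\delta\Delta_j/(4n)$. Sum over $j$ and use $\sum_j\Delta_j\le n$. $\square$

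**Proof of Proposition 3.3.** Fix $j$, an allowed $w$, and $v$ with $1\le d:=|v-\eta_j|\le\Delta_j/10$. Let $y=T_{\eta_j,w}$ and $y'=T_{v,w}$. Both use only observations within $0.7\Delta_j$ of $\eta_j$, and they have the same covariance by stationarity.

Their sum has mean $m=(2-d/w)\theta_j$. Their difference has mean $\kappa m$, where
$$
\kappa=\frac d{2w-d},\qquad \frac1n\le\frac d{2\Delta_j}\le\kappa\le1 .
$$
As contrasts in $X$, the sum has squared norm at most $8/w$, and the difference has squared norm $6d/w^2\le12\kappa/w$. We may therefore take $s^2=12\sigma_j^2/w$ in Lemma B.4, which gives $\|m\|^2/s^2\ge E_j/30$.

With $C_2$ from that lemma, put
$$
E'=\frac{E_j}{60C_2},\qquad \Lambda=\min\Big(E',\ \frac{E'^2}p\,e^{E'/k_j}\Big).
$$
The inequality $te^{t/2}\le e^t-1$ for $t\ge0$ gives $r(k_j,\Lambda)\le2E'$, so the signal condition holds. The remaining conditions, $\Lambda\ge1$ and $\kappa\Lambda\ge x_*+\log(3/\kappa)$, hold whenever
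$$
d>\rho:=2\Delta_j\{x_*+\log(3n)\}/\Lambda .
$$
For a large enough universal $C_1$, we have $\rho\le\rho_j$.

There are at most $n^2$ triples $(j,v,w)$. With probability at least $1-4n^2e^{-x_*}=1-\delta/4$, every triple with $d>\rho$ therefore satisfies $T_{\eta_j,w}\succ_{x_*}T_{v,w}$. On this event $R(\eta_j)\le\rho$, while $R(v)\ge d>\rho$ for each such $v\in I$. The minimizer lies within $\rho$ of $\eta_j$. $\square$

**Proof of Theorem 3.4.** We work on the events of Propositions 3.1–3.3, which hold together with probability at least $1-\delta$. Part (a) is immediate.

For (b), let $I\ni\eta_j$ be flagged, with $\ell\le\max(1,\Delta_j/20)$. Step 2 reports an interval $I'$ that meets $I$ and is no longer than $I$. Every point of $I'$ lies within $4(\ell-1)<\Delta_j$ of $\eta_j$. By (a), $I'$ contains a changepoint, and this can only be $\eta_j$.

For (c), the reported intervals are disjoint and each contains a changepoint. By (b), every changepoint lies in one that contains no other. Hence $\hat J=J$ and $\eta_j\in I_j$. Moreover $|v_j-\eta_j|\le\Delta_j/20$, and all points of $I_j$ lie within $\Delta_j/10$ of $\eta_j$.

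If $I_j$ is a single point, the error is zero. Otherwise $\Delta_j\ge40$. Each gap $v_{i+1}-v_i$ is between $0.9$ and $1.1$ times $\eta_{i+1}-\eta_i$, so $w_j\in[0.4\Delta_j,0.6\Delta_j]$. Proposition 3.3 now gives the claim. $\square$

**Proof of Theorem 3.5.** Put $L=\log(1/\delta)$ and $q=\lfloor L/200\rfloor$. Choose $\delta_0$ so that $q\ge8$. We begin with $n=2\Delta$.

*Step 1: stationary noise that can imitate a step.* For $j\in[q]$, let $\omega_j=(2j-1)\pi/\Delta$ and
$$
\alpha_j(v)=\Delta^{-1/2}\sin\{\omega_j(v-\Delta-\tfrac12)\},\qquad \alpha'_j(v)=\Delta^{-1/2}\cos\{\omega_j(v-\Delta-\tfrac12)\}.
$$
These $2q$ vectors are orthonormal in $\mathbb R^{2\Delta}$. The unit step $s(v)=(2\Delta)^{-1/2}\operatorname{sign}(v-\Delta-\frac12)$ has coefficients
$$
s_j=\langle s,\alpha_j\rangle=\frac{\sqrt2}{\Delta\sin(\omega_j/2)}\in\Big[\frac{2\sqrt2}{\pi(2j-1)},\ \frac{\sqrt2}j\Big].
$$
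Since $\sum_{j\ge1}(2j-1)^{-2}=\pi^2/8$, we get $1-\sum_{j\le q}s_j^2\le1/q$.

Consider two laws for $\xi=\sum_j(b_j\alpha_j+b_j'\alpha_j')$, both with independent coefficients.

- Under $\pi_0$, both $b_j$ and $b'_j$ are $\mathrm N(0,j^{-2})$. Then $\xi$ is stationary and Gaussian.
- Under $\pi_1$, they are uniform on intervals of length $1/q$, centred at $s_j$ and $0$ respectively.

Under $\pi_1$ both coefficients are at most $2/j$ in absolute value. Hence
$$
\mathrm{KL}(\pi_1\|\pi_0)\le2\sum_{j\le q}\{\log(q/j)+3\}\le8q .
$$
Also $\|\xi-s\|^2\le2/q$ under $\pi_1$. Thus $a=\|\xi\|$ lies in $[1/2,2]$, and $\tau=\langle\xi,s\rangle/a$ is positive with $1-\tau\le1-\tau^2\le2/q$.

*Step 2: the divergence between the mixtures.* Let $\theta\in\mathbb R^p$ have a finitely supported prior, chosen in Step 3. For fixed $\xi$, let $Q_\xi$ be the law of $X=\theta\xi^{\mathsf T}+Z$, where $Z$ has independent standard normal entries. Set
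$$
\mathbb P_0=\int Q_\xi\,d\pi_0(\xi),\qquad \mathbb P_1=\int Q_{\|\xi\|s}\,d\pi_1(\xi).
$$
Conditioning on $\theta$ shows that $\mathbb P_0$ is a mixture of centred stationary Gaussian laws. The law $\mathbb P_1$ is a mixture of steps observed in white noise.

Fix $\xi$ in the support of $\pi_1$, and define the convex function
$$
\psi(y)=\log\mathbb E_\theta\exp(a\langle\theta,y\rangle-a^2\|\theta\|^2/2).
$$
Relative to white noise, $Q_{as}$ and $Q_\xi$ have log-densities $\psi(Xs)$ and $\psi(X\xi/a)$. With $G\sim\mathrm N_p(0,I)$ independent of $\theta$, convexity gives
$$
\mathrm{KL}(Q_{as}\|Q_\xi)=\mathbb E\psi(a\theta+G)-\mathbb E\psi(\tau a\theta+G)\le(1-\tau)\,\mathcal I ,
$$
where
$$
\mathcal I=\mathbb E\langle\nabla\psi(a\theta+G),a\theta\rangle=\mathbb E\big\|\mathbb E(a\theta\mid a\theta+G)\big\|^2 .
$$
If $\mathcal I\le q^2$ for all $a\le2$, the chain rule and data processing yield $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le10q$.

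*Step 3: the prior.* Let $\beta^2=\log(1+\sqrt p\,q/k)$, so that $r(k,q^2)=k\beta^2+q^2$. If $q^2\ge k\beta^2$, take $\theta=(q/2,0,\dots,0)$. Then $\mathcal I\le q^2$.

Otherwise use the standard sparse prior. Put $\epsilon=k/(2p)$, and let the entries of $\theta$ be independent, equal to $\pm\beta/2$ with probability $\epsilon/2$ each and zero otherwise. With $b=a\beta/2\le\beta$,
$$
\mathcal I=p\,\mathbb E\frac{\epsilon^2b^2e^{-b^2}\sinh^2(bG_1)}{1-\epsilon+\epsilon e^{-b^2/2}\cosh(bG_1)}\le2p\epsilon^2b^2\sinh(b^2)\le\frac{k^2}{2p}(e^{\beta^2}-1)^2\le q^2 .
$$
The event $k/16\le\|\theta\|_0\le k$ has probability at least $1/8$. For $k\ge16$ this follows from Chebyshev's inequality. For $k<16$, Markov's inequality bounds the probability below by $1-e^{-k/2}-k/(2k+2)\ge1/8$.

The step $a\theta s^{\mathsf T}$ has $\varphi_1^2\Delta=2a^2\|\theta\|^2$. Under either prior, with probability at least $1/8$,
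$$
k_1\le k,\qquad \varphi_1^2\Delta\ge r(k,q^2)/256\ge c\,r(k,L^2). \tag{9}
$$

*Step 4: testing.* Let $\chi$ be a possibly randomized test with $\mathbb E_0\chi\le2\delta$. Data processing gives
$$
\mathbb E_1\chi\le\frac{10q+\log2}{L-\log2}\le\frac1{16}.
$$
Hence $\chi$ has power at most $1/2$ against some step satisfying (9). For $n=2\Delta$, apply this to the indicator that an interval is reported, or that $\hat J\ne0$.

For $n>2\Delta$, let $\chi$ fill the positions $v>2\Delta$ with independent $\mathrm N_p\{0,(1+B^2)I\}$ vectors, run the procedure, and reject if an interval inside $(0,2\Delta)$ is reported.

Under white noise, this filling amounts to drawing the means $\mu_v$, $v>2\Delta$, independently from $\mathrm N_p(0,B^2I)$. Under the null noise, with $\xi$ extended by its formula, the same means produce data that are further shifted by $\theta\xi_v$ at those positions. The effect of this shift vanishes in total variation as $B\to\infty$. Property (a) thus gives $\mathbb E_0\chi\le2\delta$ for large $B$.

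So some step satisfying (9) is detected with probability at most $1/2$, on average over the random means. The same bound holds for some fixed choice of these means with $\mu_{2\Delta+1}\ne\mu_{2\Delta}$. $\square$

**Proof of Proposition 3.6.** Put $Y_{v,\ell}=\sqrt{\ell/2}\,T_{v,\ell}/\sigma$. Its noise has covariance at most $I$, and a law that does not depend on $v$. By (10) below, with probability at least $1-4n^2e^{-x_*}=1-\delta/4$,
$$
|f_i(Y_{v,\ell})-\mathbb Ef_i(Y_{v,\ell})|\le\sqrt2\,\lambda_i\qquad\text{for all }v,\ell,i .
$$
By the first claim of Lemma B.3, the expectation is smallest at intervals with no changepoint. No such interval is therefore flagged.

Suppose $\eta_j$ meets the SNR condition, and let $\ell$ be the largest power of two not exceeding $\max(1,\Delta_j/20)$. Some interval at this scale contains no changepoint. For $\ell=1$ this follows from $J\le n-2$, and otherwise we take the centre $\eta_j+\ell$.

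Moreover, $\|\mathbb EY_{\eta_j,\ell}\|^2\ge\varphi_j^2\Delta_j/(80\sigma^2)$. For large $C_0$, Lemma B.3 with $\Lambda=x_*$ gives an $i$ with $\Gamma_i^2>72(x_*+i)\ge36\lambda_i^2$. Hence (7) holds at $v=\eta_j$. The proof of Theorem 3.4 now applies unchanged. $\square$

### B Auxiliary lemmas

We use Gaussian concentration and the Poincaré inequality (Boucheron et al., 2013). If $U$ is Gaussian with $\operatorname{Cov}(U)\preceq I$ and $F$ is $1$-Lipschitz, then for $t\ge0$,
$$
\mathbb P\{F(U)-\mathbb EF(U)>t\}\le e^{-t^2/2},\qquad \operatorname{Var}F(U)\le1. \tag{10}
$$

**Lemma B.1.** *At an admissible scale, for all $\omega$ and all $a\ne b$,*
$$
|1-e^{\mathrm i\omega}|^2|\hat g_a(\omega)|^2\le\frac{81}\ell,\qquad 1-|\langle g_a,g_b\rangle|\ge\frac1{600N}.
$$

*Proof.* Write $\|Q\|$ for the norm of the coefficients of a polynomial $Q$. Then $\|P_a\|^2=\|P\|^2\in[e^{-2}\ell,\ell]$. For $|z|=1$ we have $|1-\varrho z|^2\ge\varrho|1-z|^2$ and $|(1-\varrho z)P(z)|\le2$. Hence $|1-z|^2|P(z)|^2\le4e$, and the first claim follows from $4e^3\le81$.

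Let $z_j=\zeta^j/\varrho$. If $j\in A_a\setminus A_b$, then $P_b(z_j)=0$. Each factor $(z-\varrho\zeta^i)/(1-\varrho\zeta^{-i}z)$ has modulus at least one for $|z|\ge1$. Discarding all such factors except the one with $i=j$ gives
$$
|P_a(z_j)|\ge(\varrho^{-1}-\varrho)\prod_{i\in[\ell-1]\setminus\{j\}}|1-\zeta^{j-i}|=\frac{\ell(\varrho^{-1}-\varrho)}{|1-\zeta^j|}\ge\frac\ell{\pi N}.
$$
The same holds with $a$ and $b$ exchanged. For $Q=P_a\pm P_b$, which has degree below $\ell$, the discrete Parseval identity yields
$$
e^2\ell\,\|Q\|^2\ge\sum_{j=0}^{\ell-1}|Q(z_j)|^2\ge\frac N4\cdot\frac{\ell^2}{\pi^2N^2}.
$$
Thus $\|g_a\pm g_b\|^2\ge1/(4e^2\pi^2N)$. The second claim follows from $8e^2\pi^2\le600$. $\square$

The next proof uses the Gaussian change of variables formula, as in Ramer (1974). Convexity and antisymmetry together make its Jacobian at least one.

**Lemma B.2.** *Let $U,V\in\mathbb R^p$ be centred and jointly Gaussian, with $\mathbb E\,UV^{\mathsf T}$ antisymmetric and $\operatorname{Cov}(V)\preceq\kappa I$. Let $F$ be convex and $1$-Lipschitz, with least-norm subgradient $u$. Then, for all real $t$,*
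$$
\mathbb E\exp\{t\langle u(U),V\rangle\}\le e^{\kappa t^2/2}.
$$

*Proof.* Write $U=A\xi$ and $V=B\xi$ with $\xi$ standard Gaussian, so that $AB^{\mathsf T}$ is antisymmetric. Suppose first that $F$ is smooth, and let
$$
\Phi(\xi)=\xi-tB^{\mathsf T}u(A\xi).
$$
If $H\succeq0$ is the Hessian of $F$ at $A\xi$, the Jacobian determinant of $\Phi$ is
$$
\det(I-tB^{\mathsf T}HA)=\det(I-tH^{1/2}AB^{\mathsf T}H^{1/2})\ge1 .
$$
The inequality holds because the non-zero eigenvalues of a real antisymmetric matrix form conjugate imaginary pairs.

The map $\Phi$ is also injective. Suppose $\Phi(\xi)=\Phi(\xi')$, and put $d=A(\xi-\xi')$ and $g=u(A\xi)-u(A\xi')$. Then $\xi-\xi'=tB^{\mathsf T}g$, so $\langle g,d\rangle=tg^{\mathsf T}AB^{\mathsf T}g=0$. But $g=\bar Hd$ for an averaged Hessian $\bar H\succeq0$. Hence $g=0$ and $\xi=\xi'$.

A change of variables now shows that the standard Gaussian density composed with $\Phi$ has integral at most one. That is,
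$$
\mathbb E\exp\big\{t\langle u(U),V\rangle-t^2\|B^{\mathsf T}u(U)\|^2/2\big\}\le1 .
$$
Since $\|B^{\mathsf T}u\|^2\le\kappa$, the claim holds for smooth $F$.

Mollification and Fatou's lemma extend it to continuously differentiable $F$. For general $F$, the Moreau envelopes are convex, $1$-Lipschitz and continuously differentiable, and their gradients converge pointwise to $u$ (Brézis, 1973, Chapter II). A second use of Fatou's lemma finishes the proof. $\square$

**Lemma B.3.** *Let $U$ be centred Gaussian with $\operatorname{Cov}(U)\preceq I$, and let $\|m\|_0\le k$ with $k\in[p]$. Put $\Gamma_i=\mathbb Ef_i(m+U)-\mathbb Ef_i(U)$. Then $\Gamma_i\ge0$ for all $i$. If $\Lambda\ge1$ and $\|m\|^2\ge34\,r(k,\Lambda)$, then for some $i$,*
$$
\Gamma_i^2\ge\frac{\|m\|^2}{400\,r(k,\Lambda)}(\Lambda+i).
$$

*Proof.* The first claim follows from $2f_i(U)\le f_i(U+m)+f_i(U-m)$ and the symmetry of $U$. Write $E=\|m\|^2$ and $r=r(k,\Lambda)\ge1$. By Jensen's inequality,
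$$
\exp\Big\{\frac{\mathbb Ef_i(U)^2}{4t_i}\Big\}\le\frac1{t_i}\sum_{l=1}^p\mathbb Ee^{U_l^2/4}\le\frac{\sqrt2\,p}{t_i},
$$
so $\mathbb Ef_i(U)^2\le4t_i(1+i)$. We claim that some $i$ satisfies
$$
\mathbb Ef_i(m+U)^2-\mathbb Ef_i(U)^2\ge E-16r,\qquad \Lambda+i\le5r,\qquad t_i(1+i)(\Lambda+i)\le80r^2. \tag{11}
$$

If $k^2\ge p\Lambda$, take $i=0$. The difference of second moments equals $E$, and $r\ge\sqrt{p\Lambda}/2+\Lambda$, so (11) holds.

If $k^2<p\Lambda$, put $t=\max(k,k^2/\Lambda)\le p$ and $i=\lfloor\log(p/t)\rfloor$. Then $t\le t_i\le4t$ and
$$
k(1+i)\le k\log(ep\Lambda/k^2)\le4r .
$$
Together with $\Lambda+i\le\Lambda(1+i)$, this gives the last two parts of (11). For the first part, restrict $m+U$ to the union of the support of $m$ and the positions of the $t_i-k$ largest $|U_l|$. This yields
$$
f_i(m+U)^2\ge E+2\langle m,U\rangle+(1-k/t_i)f_i(U)^2 ,
$$
and taking expectations completes the proof of (11).

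Let $a_1=\mathbb Ef_i(m+U)$ and $a_0=\mathbb Ef_i(U)$. By (10) and (11), $a_1^2-a_0^2\ge E-17r\ge E/2$. Also $(a_1+a_0)^2\le(\sqrt E+2a_0)^2\le2E+32t_i(1+i)$. Therefore
$$
\frac{\Gamma_i^2}{\Lambda+i}\ge\frac{E^2}{\{8E+128t_i(1+i)\}(\Lambda+i)}\ge\frac{E^2}{40Er+10240r^2}\ge\frac E{400r}.\qquad\square
$$

**Lemma B.4.** *Let $y,y'$ be jointly Gaussian with equal covariance matrices. Suppose that, for some $s>0$, $\kappa\in(0,3]$ and $m$ with $\|m\|_0\le k$,*
$$
\mathbb E(y+y')=m,\quad \mathbb E(y-y')=\kappa m,\quad \operatorname{Cov}(y+y')\preceq s^2I,\quad \operatorname{Cov}(y-y')\preceq\kappa s^2I .
$$
*Let $x,\Lambda\ge1$ satisfy $\kappa\Lambda\ge x+\log(3/\kappa)$. If $\|m\|^2/s^2\ge C_2\,r(k,\Lambda)$, where $C_2=4\cdot10^5$, then $y\succ_xy'$ with probability at least $1-4e^{-x}$.*

*Proof.* The relation $\succ_x$ is unchanged by positive rescaling, so take $s=1$. Write $y+y'=m+U$ and $y-y'=\kappa m+V$. Since $y$ and $y'$ have equal covariances, $\mathbb E\,UV^{\mathsf T}$ is antisymmetric. For each $i$, consider the two bounds
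$$
\langle u_i(m+U),m\rangle\ge f_i(m+U)-f_i(U)\ge\Gamma_i-3\lambda_i,\qquad
\langle u_i(m+U),V\rangle\ge-\sqrt{2\kappa}\,\lambda_i .
$$
The first uses convexity, and then (10) for a $2$-Lipschitz function. The second uses Lemma B.2 with $F=f_i(m+\cdot)$ and a Chernoff bound. Each fails with probability at most $e^{-\lambda_i^2}=e^{-x}(1+i)^{-2}$. With probability at least $1-4e^{-x}$, we therefore have for all $i$
$$
D_i:=\frac{\langle u_i(y+y'),y-y'\rangle}{\lambda_i}\ge\frac{\kappa\Gamma_i}{\lambda_i}-7\sqrt\kappa .
$$
In particular, $S_x(y',y)=-\min_iD_i\le7\sqrt\kappa$.

The inequality $\log(1+i)\le\log(1/\kappa)+\kappa(1+i)$ gives $\lambda_i^2\le4\kappa(\Lambda+i)$. Lemma B.3 supplies an $i$ with $\Gamma_i^2\ge1000(\Lambda+i)$. For this $i$ we have $\kappa\Gamma_i/\lambda_i\ge\sqrt{250\kappa}>14\sqrt\kappa$. Hence $S_x(y,y')=\max_iD_i>7\sqrt\kappa\ge S_x(y',y)$. $\square$
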